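# A $T^{2/3}$ Barrier for Ergodic Markov Decision Processes When Only the Adversary Sees the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for adversarial Markov decision processes usually assume that the adversary is oblivious to the learner. Their proofs also treat the losses as independent of the noise that drives the transitions. We determine how far such bounds can be improved when only the first assumption is kept. The dynamics are known, the noise is i.i.d., and the adversary sees the past noise but never the learner's states or actions.

For every finite system whose noise satisfies a nondegeneracy condition, we prove that regret $\Omega(T^{2/3}/\log T)$ is unavoidable, *even with full feedback*. For every fixed system whose trajectories coalesce, we attain $\tilde{\mathcal O}(T^{2/3})$ with high probability under bandit feedback. Both conditions hold in any uniformly ergodic MDP with no deterministic transition when the noise is independent across state-action pairs. We also give a system with $\mathcal O(\log T)$ states and uniform transitions that forces regret $\Omega(T/\log T)$. Finally, if the learner also sees the noise, every coalescing system admits regret $\tilde{\mathcal O}(\sqrt T)$ with polynomial dependence on its parameters. Our algorithms are not computationally efficient.

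## 1 INTRODUCTION

An adversarial Markov decision process (A-MDP) models a learner whose environment has fixed dynamics and whose task changes over time [8]. Performance is measured by regret against the best stationary policy. For uniformly ergodic A-MDPs with $S$ states, $A$ actions, mixing time $\tau$ and bandit feedback, Ghasemi, Hashemi, Vikalo and Topcu [9] give the high-probability bound $\tilde{\mathcal O}((TSA)^{2/3}\sqrt\tau)$. They ask whether the exponent can be lowered to $1/2$.

Their definition of regret separates two sources of randomness: the learner's coins and the transition noise. Their stated assumption is that the losses do not react to the learner's actions, and their analysis also takes the losses to be independent of the noise. This second requirement often fails when nobody is watching the learner. A gust of wind, for instance, changes both where a robot ends up and how costly each location is.

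We drop the second requirement and keep the model and the regret otherwise unchanged. An adversary that sees the noise knows where each action would have led, although it does not know which action was taken. We show that this is enough to charge the learner for changing its behavior.

**Contribution.** We consider systems whose noise is *nondegenerate* or *coalescing* (Definition 2). Our results are as follows.

- In every nondegenerate system, an adversary that sees only the previous step's noise forces expected regret $\Omega(T^{2/3}/\log T)$, even with full feedback (Theorem 1). Two states and two actions suffice.
- On $S\ge20$ states with uniform transitions and independent noise, the regret is at least $T/(200S)$ whenever $2S+1\le T\le2^{S/2}$, again with full feedback (Theorem 2). Hence no bound $\mathrm{poly}(S,A,\tau)\,T^{1-c}$ with $c>0$ is possible.
- In every fixed coalescing system, regret $\tilde{\mathcal O}(T^{2/3})$ is attainable with high probability under bandit feedback (Theorem 3). The power of the logarithm depends on $S$ and $A$.
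- If the noise is revealed to the learner after each step, a $\kappa$-coalescing system admits high-probability regret $\tilde{\mathcal O}(SA\sqrt{T/\kappa})$ under bandit feedback (Theorem 4).

Thus obliviousness to the learner does not by itself allow an exponent below $2/3$. Our lower bounds do not apply to losses fixed before the noise is drawn, and we make no claim about the algorithm of [9] in that case.

## 2 RELATED WORK

### 2.1 LOSSES INDEPENDENT OF THE NOISE

In uniformly ergodic A-MDPs, expected regret $\tilde{\mathcal O}(\sqrt T)$ is attainable with full feedback [8]. It is also attainable with bandit feedback when all stationary probabilities are bounded below [13]. In episodic problems, near-optimal $\sqrt T$ bounds are now known even for unknown transitions [11, 17].

Dekel et al. [7] proved a $\tilde\Omega(T^{2/3})$ bound for bandits with switching costs, and deduced it for deterministic MDPs, which are not uniformly ergodic. That bound needs bandit feedback. In communicating MDPs with a state where the learner can wait, the worst-case rate is $\sqrt T$ with full feedback [5] and $\tilde\Theta(T^{2/3})$ with bandit feedback [6, 7]. Theorem 1 holds with full feedback, including in MDPs that mix in one step.

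### 2.2 STRONGER ADVERSARIES

Arora et al. [2] and Cesa-Bianchi et al. [4] study adversaries that see the learner's recent actions. We use the batching idea of [2]. From [4] we take the idea of charging a bandit loss one round late, so that full feedback reveals only the played arm. Our new step is to imitate such an adversary without seeing any action.

When the transitions themselves are adversarial, regret $\tilde{\mathcal O}(\sqrt T)$ is attainable under mixing if losses and transitions are fully revealed [1]. With hidden transitions, regret can be exponential in the episode length [16, 15]. Those constructions are the closest to Theorem 2, and they encode a secret in the transitions. In ours the transitions are known, uniform and independent of the secret. The fact that a kernel does not determine counterfactual trajectories is familiar in causal inference [14].

**Table 1:** Dependence on $T$ in uniformly ergodic A-MDPs with known dynamics.

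| Reference | Who sees the noise | Feedback | Condition | Regret | Type |
|---|---|---|---|---|---|
| [8] | nobody | full | none | $\mathcal O(\sqrt T)$ | expected |
| [13] | nobody | bandit | stationary probabilities bounded below | $\tilde{\mathcal O}(\sqrt T)$ | expected |
| [9] | nobody | bandit | none | $\tilde{\mathcal O}(T^{2/3})$ | high probability |
| Theorem 1 | adversary | full | nondegenerate | $\Omega(T^{2/3}/\log T)$ | expected |
| Theorem 2 | adversary | full | one system with $S=\lceil2\log_2T\rceil$ | $\Omega(T/\log T)$ | expected |
| Theorem 3 | adversary | bandit | fixed, coalescing | $\tilde{\mathcal O}(T^{2/3})$ | high probability |
| Theorem 4 | both | bandit | coalescing | $\tilde{\mathcal O}(\sqrt T)$ | high probability |

## 3 BACKGROUND AND PRELIMINARY

### 3.1 MARKOV DECISION PROCESSES AND THEIR NOISE

Let $\mathcal S$ and $\mathcal A$ be finite sets of sizes $S,A\ge2$. A *table* is a map $w:\mathcal S\times\mathcal A\to\mathcal S$.

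**Definition 1.** *A system consists of an initial state $s_1$ and a distribution $Q$ on tables. Its noise is an i.i.d. sequence $W_1,W_2,\ldots\sim Q$, and its state evolves by $s_{t+1}=W_t(s_t,a_t)$. Its kernel is $\mathcal P(x|s,a)=\Pr(W(s,a)=x)$, where $W\sim Q$.*

Every recursion $s_{t+1}=f(s_t,a_t,\omega_t)$ with i.i.d. disturbances has this form.

**Definition 2.** *A system is* nondegenerate *if no entry $W(s,a)$ is almost surely constant, and a sum $\sum_{s,a}\psi_{s,a}(W(s,a))$ of real functions is almost surely constant only when every summand is. It is* $\kappa$-coalescing*, for $\kappa>0$, if*

$$\Pr\big(W(s,a)=W(s',a')\big)\ge\kappa\quad\text{for all }s\ne s'\text{ and all }a,a'.$$

A kernel is uniformly ergodic if every stationary policy contracts $\ell_1$ distances between state distributions by $e^{-1/\tau}$ in one step. Coalescence implies this with $\tau=1/\kappa$, by Lemma 4 and Jensen's inequality. The following standard systems satisfy both conditions.

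1. **Independent entries.** Take any uniformly ergodic kernel with no deterministic transition. Varying one entry at a time gives nondegeneracy. For $s\neq s'$, uniform ergodicity gives $\sum_x\min\{\mathcal P(x|s,a),\mathcal P(x|s',a')\}\ge1-e^{-1/\tau}$. By Cauchy–Schwarz we may take $\kappa=(1-e^{-1/\tau})^2/S$.

2. **One uniform variable per step.** Let $\mathcal S=\{1,\ldots,S\}$ and let all transition probabilities be positive. Generate all entries by inverse-transform sampling from one uniform $U$, and suppose the thresholds $\sum_{y\le x}\mathcal P(y|s,a)$, $x<S$, are all distinct. The summands in Definition 2 then jump at different values of $U$, which gives nondegeneracy. We may take $\kappa=\min_{s,a}\mathcal P(1|s,a)$.

### 3.2 REGRET AND OCCUPANCY MEASURES

An *adversary* is a sequence of maps, fixed in advance, that send $(W_1,\ldots,W_{t-1})$ to a loss function $\ell_t:\mathcal S\times\mathcal A\to[0,1]$. The learner knows $Q$ and $T$, and has coins independent of the noise.

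At time $t$ the learner sees $s_t$ and chooses $a_t$. It then sees $\ell_t(s_t,a_t)$ (*bandit feedback*) or all of $\ell_t$ (*full feedback*). The noise is *revealed* if the learner then also sees $W_t$, and *hidden* otherwise.

Let $(s_t^\pi,a_t^\pi)$ be the trajectory of a stationary stochastic policy $\pi$ under the same noise. Its occupancy measure given the noise is

$$\mu_t^\pi(s,a)=\Pr(s_t^\pi=s,\ a_t^\pi=a\mid W_1,\ldots,W_{t-1}).$$

As in [9], the random regret averages over the noise but not over the coins:

$$\mathcal R_T=\mathbb E\Big[\sum_{t=1}^T\ell_t(s_t,a_t)\,\Big|\,\text{coins}\Big]-\min_\pi\mathbb E\sum_{t=1}^T\langle\mu_t^\pi,\ell_t\rangle .$$

We prove lower bounds on $\bar{\mathcal R}_T=\mathbb E\mathcal R_T$, and upper bounds on the realized regret

$$\hat{\mathcal R}_T=\sum_{t=1}^T\ell_t(s_t,a_t)-\min_\pi\sum_{t=1}^T\langle\mu_t^\pi,\ell_t\rangle .$$

We have $\mathcal R_T\le\mathbb E[\hat{\mathcal R}_T\mid\text{coins}]$ and $\hat{\mathcal R}_T\le T$. So if $x\ge 0$ and $\hat{\mathcal R}_T\le x$ with probability $1-\delta/T$, Markov's inequality gives $\mathcal R_T\le x+1$ with probability $1-\delta$.

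We write $e_s$ for the point mass at $s$, and

$$\mathcal P_t^\pi(s,x)=\sum_a\pi(a|s)\,\mathbb I\{W_t(s,a)=x\}$$

for the transition matrix of $\pi$ given the noise.

## 4 ADVERSARIES AND ALGORITHMS

Our adversaries use private randomness, which we remove by averaging in Section 5.

### 4.1 HIDING A SWITCHING COST IN THE NOISE

Suppose first that the states are $\pm1$ and the entries are independent and uniform. Consider the quantity $x\sum_sW_{t-1}(s,a)$, which the adversary can compute for each $x$ and $a$. The learner has seen one entry of $W_{t-1}$, and all the others average to zero. At $x=s_t$, the conditional mean is therefore $\mathbb I\{a_{t-1}=a\}$. Every nondegenerate system has such tests.

**Lemma 1 (Testing the previous action).** *In a nondegenerate system, put*

$$\psi_{s,a,x}(y)=\frac{\mathbb I\{y=x\}-\mathcal P(x|s,a)}{1-\mathcal P(x|s,a)}.$$

*For each $a$ and $x$ there is a real function $h_{a,x}$ on tables such that, for all $(s',a')$,*

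$$\mathbb E[h_{a,x}(W)\mid W(s',a')]=\mathbb I\{a'=a\}\,\psi_{s',a',x}(W(s',a')).\tag{1}$$

*Proof.* Let $V_{s',a'}\subset L^2(Q)$ consist of the mean-zero functions of $W(s',a')$. By nondegeneracy, the sum $V$ of these spaces is direct. There is therefore a linear functional on $V$ whose restriction to each $V_{s',a'}$ is the inner product with the right side of (1). That right side itself lies in $V_{s',a'}$.

Let $h_{a,x}\in V$ represent this functional. Since $h_{a,x}$ has mean zero, its conditional expectation given $W(s',a')$ is its orthogonal projection onto $V_{s',a'}$. This proves (1). ∎

Fix $M\ge1$ with $\sum_a|h_{a,x}(w)|\le M$ for all $x,w$.

**Adversary 1.** The input is a sequence $c_1,\ldots,c_{T-1}:\mathcal A\to[0,1]$. Set $\ell_1\equiv1/2$. For $t\ge2$:

1. Put $G_t(a,b)=\frac12\big(c_{t-1}(a)+\mathbb I\{a\ne b\}\big)$.
2. Draw $(x_t,b_t)$ uniformly from $\mathcal S\times\mathcal A$.
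3. Draw a bit $Z_t$ with mean $\frac12+\frac1{2M}\sum_aG_t(a,b_t)\,h_{a,x_t}(W_{t-1})$.
4. Set $\ell_t(x_t,b_t)=Z_t$, and set all other values of $\ell_t$ to $1/2$.

### 4.2 HIDING A POLICY IN THE NOISE

Now let the entries be independent and uniform on $\mathcal S$. The second adversary rewards the endpoint of a long run of a secret policy and penalizes the endpoint of a short run. The two effects cancel unless the learner has followed the secret policy for more than $S$ steps.

**Adversary 2.** Draw $\pi^*:\mathcal S\to\mathcal A$ uniformly. Form $n=\lfloor T/(2S+1)\rfloor$ consecutive blocks of $2S+1$ steps. In a block whose last step is $t_1$:

1. Draw a fair bit $\xi$. Put $k=2S$ if $\xi=0$, and $k=S$ if $\xi=1$.
2. Draw $z_{t_1-k}$ uniformly from $\mathcal S$, and run $z_{t+1}=W_t(z_t,\pi^*(z_t))$ until time $t_1$.
3. Set $y(z_{t_1})=\xi$, and let the other values $y(s)$ be independent fair bits.
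4. Set $\ell_{t_1}(s,a)=y(s)$ for all $s,a$.

The losses at all other times are zero.

### 4.3 LEARNING WITH HIDDEN NOISE

Let $\Pi$ be the set of policies whose probabilities are multiples of $1/(AT^2)$. For $\delta\in(0,1)$, put

$$\Lambda=\ln(8ST^3|\Pi|/\delta)=\mathcal O\big(SA\log(AT/\delta)\big).$$

Against our adversaries, a policy's loss need not be linear in its stationary occupancy measure. Coalescence does make it nearly a polynomial of logarithmic degree in the policy.

Put $H=\lceil\Lambda/\kappa\rceil$. Let $\mathcal F$ be the space of functions on $\Pi$ given by polynomials of degree at most $H+1$ in each variable $\pi(a|s)$. Its dimension is $D\le(H+2)^{SA}$. Let $\phi:\Pi\to\mathbb R^D$ list a basis, and put $V(p)=\sum_\pi p(\pi)\phi(\pi)\phi(\pi)^\top$. The Kiefer–Wolfowitz theorem [10, Theorem 21.1] gives a distribution $\lambda$ on $\Pi$ with $\phi(\pi)^\top V(\lambda)^{-1}\phi(\pi)\le D$ for all $\pi$.

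We run a batched linear bandit method with an optimistic correction, following [3] and [10, Chapter 27].

**Algorithm 1.** Set

$$B=\Big\lceil\Big(\frac{TH^2}{D\Lambda}\Big)^{1/3}\Big\rceil,\qquad n=\Big\lfloor\frac T{H+B}\Big\rfloor,\qquad\eta=\sqrt{\frac\Lambda{Dn}},\qquad\gamma=2\eta D.$$

If $n<16D\Lambda$, follow any fixed policy in $\Pi$. Otherwise, for $j=1,\ldots,n$:

1. Put $\tilde p_j\propto\exp(-\eta\sum_{i<j}g_i)$ and $p_j=(1-\gamma)\tilde p_j+\gamma\lambda$.
2. Draw $\pi_j\sim p_j$ and follow it for $H+B$ steps. Let $Y_j$ be the average loss over the last $B$ steps.
3. With $K_j(\pi,\pi')=\phi(\pi)^\top V(p_j)^{-1}\phi(\pi')$, put
$$\hat f_j(\pi)=K_j(\pi,\pi_j)Y_j,\qquad v_j(\pi)=K_j(\pi,\pi),\qquad g_j=\hat f_j-\eta v_j.$$

### 4.4 LEARNING WITH REVEALED NOISE

A learner that sees the noise can compute every $\mu_t^\pi$. It can then use the estimator of [9], which combines an estimation window [13] with implicit exploration [12], with all probabilities conditioned on the noise.

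**Algorithm 2.** Set

$$N=\lceil\kappa^{-1}\ln(8T^2/\delta)\rceil,\qquad\gamma=\sqrt{\frac{N\Lambda}{SAT}},\qquad\eta=\frac\gamma{2N}.$$

Let $p_1=p_2$ be uniform on $\Pi$, and form $\lfloor T/N\rfloor$ blocks of length $N$. At each time $t$ in block $j$:

1. Put $m_t=\sum_\pi p_j(\pi)\mu_t^\pi$ and $\sigma_t(a|s)\propto m_t(s,a)$, taking $\sigma_t(\cdot|s)$ uniform if $m_t(s,\cdot)=0$. Draw $a_t\sim\sigma_t(\cdot|s_t)$.
2. If $j=1$, put $q_t=m_t$. Otherwise, with $u$ the first step of block $j-1$, put
$$q_t(s,a)=\big[e_{s_u}\mathcal P_u^{\sigma_u}\cdots\mathcal P_{t-1}^{\sigma_{t-1}}\big](s)\,\sigma_t(a|s).$$

At the end of the block, set $p_{j+2}\propto p_{j+1}e^{-\eta g_j}$, where

$$g_j(\pi)=\sum_{t\in\text{block }j}\frac{\mu_t^\pi(s_t,a_t)\,\ell_t(s_t,a_t)}{q_t(s_t,a_t)+\gamma}.$$

Both algorithms act arbitrarily after their last complete block.

## 5 REGRET ANALYSIS

We prove the lower bounds here. The proofs of the upper bounds are in the appendices.

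### 5.1 LOWER BOUND IN THE HORIZON

**Theorem 1.** *Fix a nondegenerate system and $T>\max\{A,6\}$. For every learner with full feedback and hidden noise, there is an adversary for which each $\ell_t$ depends only on $W_{t-1}$ and*

$$\bar{\mathcal R}_T\ge\frac1{4MSA}\left(\frac{A^{1/3}(T-1)^{2/3}}{100\log_2T}-1\right).$$

*The constant $M$ depends only on the system.*

**Remark 1.** Since $\mathcal R_T\le T$, the theorem also excludes any bound $o(T^{2/3}/\log T)$ holding with probability $1-1/T$. It applies even when the kernel depends on neither the state nor the action.

We use the following form of [7, Theorem 2], obtained by averaging over the player's coins and fixing the loss sequence. For $n\ge\max\{A,6\}$ and every randomized player that observes only $c_t(a_t)$, there are $c_1,\ldots,c_n:\mathcal A\to[0,1]$ with

$$\mathbb E\Big[\sum_{t=1}^nc_t(a_t)+1+\sum_{t=2}^n\mathbb I\{a_t\ne a_{t-1}\}\Big]-\min_a\sum_{t=1}^nc_t(a)\ge\frac{A^{1/3}n^{2/3}}{100\log_2n}.\tag{2}$$

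**Lemma 2 (Simulation).** *Against Adversary 1, every learner with full feedback and hidden noise satisfies, for $t\ge2$,*

$$\mathbb E\,\ell_t(s_t,a_t)=\frac12+\frac{\mathbb E\big[c_{t-1}(a_{t-1})+\mathbb I\{a_t\ne a_{t-1}\}\big]}{4MSA}.\tag{3}$$

*Moreover, there is a bandit player, not depending on $c$, whose actions have the same law as the learner's for every $c$.*

*Proof.* Let $\mathcal H_t$ consist of the learner's coins, its states and actions up to time $t$, and $\ell_1,\ldots,\ell_{t-1}$. The table $W_{t-1}$ is independent of $(\mathcal H_{t-1},\ell_{t-1})$. The only further information in $\mathcal H_t$ is $s_t=W_{t-1}(s_{t-1},a_{t-1})$. Given $\mathcal H_t$, the law of $W_{t-1}$ is therefore $Q$ conditioned on this one entry. By (1),

$$\Pr(Z_t=1\mid\mathcal H_t,x_t,b_t)=\frac12+\frac{G_t(a_{t-1},b_t)\,\psi_{s_{t-1},a_{t-1},x_t}(s_t)}{2M}.\tag{4}$$

The event $(x_t,b_t)=(s_t,a_t)$ has conditional probability $1/(SA)$, and on it the factor $\psi$ equals one. This gives (3).

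The right side of (4) involves $c$ only through $c_{t-1}(a_{t-1})$. A bandit player can thus run the learner and copy its actions, drawing the states from $\mathcal P$, the pairs $(x_t,b_t)$ uniformly, and the bits $Z_t$ by (4). Every observation has the correct conditional law, so the whole interaction does too. ∎

*Proof of Theorem 1.* Apply (2), with $n=T-1$, to the player of Lemma 2. Let $c$ be the resulting sequence and $a^*$ its best arm. Identity (3) holds both for the learner and for the stationary policy that always plays $a^*$. Subtracting and summing over $t$ gives the claimed bound against that policy, on average over the adversary's private randomness. Some fixed value of that randomness does at least as well. ∎

### 5.2 LOWER BOUND IN THE NUMBER OF STATES

**Theorem 2.** *Let the entries be independent and uniform on $S\ge20$ states, and let $2S+1\le T\le2^{S/2}$. For every learner with full feedback and hidden noise, there is an adversary with*

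$$\bar{\mathcal R}_T\ge\frac T{200S}.$$

Consider one block of Adversary 2. Let $r\le2S$ be the largest integer such that $a_t=\pi^*(s_t)$ for all $t_1-r\le t<t_1$.

**Lemma 3 (Exact cancellation).** *Condition on $\pi^*$, the learner's coins, and all its observations before $\ell_{t_1}$. If $r\le S$, then $y$ is uniform on $\{0,1\}^{\mathcal S}$. If $r=2S$, then $y(s_{t_1})$ has mean at most $\frac12-\frac1{20}$.*

*Proof.* The losses inside the block are zero before $t_1$. Under the conditioning, the entries of the block's tables that the learner did not use therefore remain independent and uniform.

Fix $k$ and put $\theta=1-1/S$. If $z_t=s_t$ and $a_t=\pi^*(s_t)$, then $z_{t+1}=s_{t+1}$. In every other case $z_{t+1}$ is a fresh uniform state. By induction, $z_t$ has law

$$(1-\alpha_t)e_{s_t}+\alpha_t\,\mathrm{Unif}(\mathcal S).$$

Here $\alpha_{t_1-k}=1$, and $\alpha_{t+1}$ equals $\theta\alpha_t$ if $a_t=\pi^*(s_t)$ and equals $1$ otherwise. Hence $\alpha_{t_1}=\theta^{\min\{r,k\}}$.

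Write $P_k$ for the law of $z_{t_1}$. The density of $y$ with respect to the uniform distribution is

$$1+\frac12\sum_z\big(P_{2S}(z)-P_S(z)\big)(-1)^{y(z)}.$$

If $r\le S$, then $P_{2S}=P_S$ and the density is one. If $r=2S$, then $P_k(s_{t_1})=1-\theta^{k+1}$, so the mean of $y(s_{t_1})$ is

$$\frac12-\frac{\theta^{S+1}(1-\theta^S)}4 .$$

Finally, $\theta^{S+1}\ge0.95^{21}>1/3$ and $1-\theta^S\ge1-1/e>3/5$. ∎

*Proof of Theorem 2.* Consider a null experiment in which every $y$ is uniform and independent of everything else. There the learner's expected loss is $n/2$, and its trajectory is independent of $\pi^*$. By Lemma 3, the two experiments can be coupled so that the learner's observations agree unless some block of the null experiment has $r>S$.

In the null experiment, $s_{t_1-S},\ldots,s_{t_1-1}$ are independent and uniform. Let $\zeta$ be the number of distinct states among them. Given the trajectory, the event $r\ge S$ has probability at most $A^{-\zeta}\le2^{-\zeta}$. The last quantity is the probability that an independent uniform subset $J\subseteq\mathcal S$ contains all these states. Hence

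$$\Pr(r\ge S)\le\mathbb E\big(|J|/S\big)^S\le\mathbb E\,e^{|J|-S}=\Big(\frac{1+e^{-1}}2\Big)^S\le2^{-S/2}.$$

The coupling fails with probability at most $n2^{-S/2}\le1/41$. The learner's true expected loss is therefore at least $n/2-n/41$.

The policy $\pi^*$ has $r=2S$ in every block, so by the calculation in Lemma 3 its expected loss is at most $n/2-n/20$. The difference is at least $n/40$, and $n\ge T/(4S+2)\ge T/(5S)$. Fixing $\pi^*$ and the adversary's other private randomness completes the proof. ∎

### 5.3 BOUNDS ON THE RANDOM REGRET

Below, $C$ denotes a universal constant.

**Theorem 3.** *In a $\kappa$-coalescing system with bandit feedback and hidden noise, Algorithm 1 satisfies, against every adversary and with probability at least $1-\delta$,*

$$\hat{\mathcal R}_T\le C\,(H+2)^{(SA+2)/3}\,T^{2/3},\qquad H=\lceil\Lambda/\kappa\rceil.$$

Together with Theorem 1, this shows that **every fixed nondegenerate coalescing system with hidden noise has minimax regret $\tilde\Theta(T^{2/3})$, under both bandit and full feedback.** By Theorem 2, the dependence on $S$ cannot be made polynomial.

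**Theorem 4.** *In a $\kappa$-coalescing system with bandit feedback and revealed noise, Algorithm 2 satisfies, against every adversary and with probability at least $1-\delta$,*

$$\hat{\mathcal R}_T\le C\sqrt{N\Lambda SAT}=\mathcal O\Big(SA\sqrt{T/\kappa}\,\log(AT/\delta)\Big).$$

**Remark 2.** Take the system of Theorem 2 with $A=2$, $T\ge2^{10}$ and $S=\lceil2\log_2T\rceil$, so that $\kappa=1/S$. Seeing every loss leaves regret $\Omega(T/\log T)$. Seeing one loss per step together with the noise gives $\tilde{\mathcal O}(\sqrt T)$.

**Remark 3.** Uniform ergodicity cannot replace coalescence in Theorems 3 and 4. Take states $\{s_1,0,1\}$, actions $\{0,1\}$ and independent fair bits $\omega_t$. Let $W_t(s_1,a)=a\oplus\omega_t$, and $W_t(x,a)=x\oplus\omega_t$ for $x\in\{0,1\}$. Every row of the kernel is uniform on $\{0,1\}$. Choose $a^*$ with $\Pr(a_1=a^*)\le1/2$, set $\ell_1=0$, and for $t\ge2$ set

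$$\ell_t(x,\cdot)=\mathbb I\{x\ne a^*\oplus\omega_1\oplus\cdots\oplus\omega_{t-1}\}.$$

The total loss is $(T-1)\mathbb I\{a_1\ne a^*\}$. Hence $\bar{\mathcal R}_T\ge(T-1)/2$ under any of our feedback models.

## 6 CONCLUSION AND FUTURE WORK

We studied adversaries that are oblivious to the learner but see the transition noise. In nondegenerate coalescing systems with hidden noise, the optimal exponent is $2/3$, and full feedback does not lower it. Revealing the noise to the learner restores $\sqrt T$ regret.

It remains open to classify the degenerate systems and to find the exact dependence of the $T^{2/3}$ rate on $S$ and $A$. It would also be useful to know when the guarantee of Theorem 4 can be achieved efficiently.

## REFERENCES

[1] Abbasi-Yadkori, Y., Bartlett, P., Kanade, V., Seldin, Y., and Szepesvári, C. Online learning in Markov decision processes with adversarially chosen transition probability distributions. *NeurIPS* (2013).

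[2] Arora, R., Dekel, O., and Tewari, A. Online bandit learning against an adaptive adversary: from regret to policy regret. *ICML* (2012).

[3] Bartlett, P., Dani, V., Hayes, T., Kakade, S., Rakhlin, A., and Tewari, A. High-probability regret bounds for bandit online linear optimization. *COLT* (2008).

[4] Cesa-Bianchi, N., Dekel, O., and Shamir, O. Online learning with switching costs and other adaptive adversaries. *NeurIPS* (2013).

[5] Chandrasekaran, G., and Tewari, A. Learning in online MDPs: Is there a price for handling the communicating case? arXiv:2111.02024.

[6] Dai, Y., Luo, H., and Chen, L. Follow-the-perturbed-leader for adversarial Markov decision processes with bandit feedback. *NeurIPS* (2022).

[7] Dekel, O., Ding, J., Koren, T., and Peres, Y. Bandits with switching costs: $T^{2/3}$ regret. *STOC* (2014). Theorem numbering from arXiv:1310.2997.

[8] Even-Dar, E., Kakade, S., and Mansour, Y. Online Markov decision processes. *Mathematics of Operations Research 34* (2009).

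[9] Ghasemi, M., Hashemi, A., Vikalo, H., and Topcu, U. No-regret learning with high-probability in adversarial Markov decision processes. *UAI* (2021).

[10] Lattimore, T., and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.

[11] Li, M., and Tsuchiya, T. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511 (2026).

[12] Neu, G. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS* (2015).

[13] Neu, G., György, A., Szepesvári, C., and Antos, A. Online Markov decision processes under bandit feedback. *IEEE Transactions on Automatic Control 59* (2014).

[14] Oberst, M., and Sontag, D. Counterfactual off-policy evaluation with Gumbel-max structural causal models. *ICML* (2019).

[15] Schlisselberg, O., Lancewicki, T., and Mansour, Y. Online learning in MDPs with partially adversarial transitions and losses. arXiv:2602.09474 (2026).

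[16] Tian, Y., Wang, Y., Yu, T., and Sra, S. Online learning in unknown Markov games. *ICML* (2021).

[17] Zhang, M. B²OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473 (2026).

## A INTERMEDIATE LEMMAS

**Lemma 4 (Forgetting).** *In a $\kappa$-coalescing system, for all fixed state distributions $\nu,\nu'$ and every fixed policy $\pi$,*

$$\mathbb E\|(\nu-\nu')\mathcal P_t^\pi\|_1\le(1-\kappa)\|\nu-\nu'\|_1 .$$

*Proof.* Write $\nu-\nu'$ as a nonnegative combination of vectors $e_s-e_{s'}$, $s\ne s'$, with total weight $\|\nu-\nu'\|_1/2$. For each of them,

$$\|(e_s-e_{s'})\mathcal P_t^\pi\|_1\le2\sum_{a,a'}\pi(a|s)\pi(a'|s')\,\mathbb I\{W_t(s,a)\ne W_t(s',a')\}.$$

Take expectations. ∎

**Lemma 5 (Standard tools).**

*(a) For every realization of the noise, restricting the minimum in $\hat{\mathcal R}_T$ to $\Pi$ changes it by at most one.*

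*(b) If $\tilde p_j\propto\exp(-\eta\sum_{i<j}g_i)$ on $\Pi$ and $\eta g_j\ge-1$, then for all $\pi\in\Pi$,*

$$\sum_j\langle\tilde p_j,g_j\rangle\le\sum_jg_j(\pi)+\frac\Lambda\eta+\eta\sum_j\langle\tilde p_j,g_j^2\rangle .$$

*(c) Let $X_j$ be adapted and $x_j$ predictable, with $\mathbb E[e^{X_j}\mid\text{past}]\le e^{x_j}$. Then $\sum_jX_j\le\sum_jx_j+\Lambda$ with probability at least $1-e^{-\Lambda}$. If $X_j\in[0,1]$, one may take $x_j=2\,\mathbb E[X_j\mid\text{past}]$.*

*Proof.* (a) Every policy is within $T^{-2}$ of a member of $\Pi$, in $\ell_1$ at each state. Given the noise, the two trajectories can be coupled to agree throughout with probability at least $1-1/T$.

(b) Apply $e^{-x}\le1-x+x^2$, valid for $x\ge-1$, to the ratios of successive normalizing constants, and use $\ln|\Pi|\le\Lambda$.

(c) Apply Markov's inequality to the supermartingale $\exp\sum_j(X_j-x_j)$. The last claim follows from $e^x\le1+2x$ on $[0,1]$. ∎

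## B PROOF OF THEOREM 3

**Lemma 6 (Regret over blocks).** *Let $f_1,\ldots,f_n\in\mathcal F$ be fixed functions with values in $[0,1]$. Suppose that in Algorithm 1,*

$$\big|\mathbb E[Y_j\mid\text{past},\pi_j]-f_j(\pi_j)\big|\le n^{-2}.$$

*Then, with probability at least $1-3e^{-\Lambda}$,*

$$\sum_jY_j-\min_{\pi\in\Pi}\sum_jf_j(\pi)\le20\sqrt{Dn\Lambda}.$$

*Proof.* The claim is trivial if $n<16D\Lambda$. Otherwise $\gamma\le1/2$ and $1/n\le\eta\le1/4$.

Since $V(p_j)\succeq\gamma V(\lambda)$, we have $|K_j|\le D/\gamma=1/(2\eta)$. The definition of $K_j$ gives $\langle p_j,v_j\rangle=D$ and, for every $f\in\mathcal F$,

$$\sum_{\pi'}p_j(\pi')K_j(\pi,\pi')f(\pi')=f(\pi),\qquad\sum_{\pi'}p_j(\pi')K_j(\pi,\pi')^2=v_j(\pi).\tag{5}$$

Write $\mathbb E_j$ for expectation given the past. It follows that

$$\mathbb E_j\hat f_j(\pi)\le f_j(\pi)+1/n,\qquad\mathbb E_j\hat f_j(\pi)^2\le v_j(\pi),\qquad\langle p_j,\hat f_j^2\rangle\le v_j(\pi_j).$$

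Taking $f\equiv1$ in (5) also gives $\langle p_j,\hat f_j\rangle=Y_j$. We now prove three bounds, each failing with probability at most $e^{-\Lambda}$.

**Bounding the comparator.** Let $\pi^\circ$ minimize $\sum_jf_j$. Since $|\eta\hat f_j|\le1/2$, the inequality $e^x\le1+x+x^2$ gives $\mathbb E_je^{\eta g_j(\pi^\circ)}\le e^{\eta(f_j(\pi^\circ)+1/n)}$. By Lemma 5(c),

$$\sum_jg_j(\pi^\circ)\le\sum_jf_j(\pi^\circ)+1+\Lambda/\eta.$$

**Bounding the second moments.** Since $\tilde p_j\le2p_j$, we have $\langle\tilde p_j,v_j\rangle\le2D$ and $\langle\tilde p_j,g_j^2\rangle\le4v_j(\pi_j)+2\eta D$. The variables $2\eta v_j(\pi_j)$ lie in $[0,1]$ and have conditional mean $2\eta D$. By Lemma 5(c),

$$\eta\sum_j\langle\tilde p_j,g_j^2\rangle\le9\eta Dn+2\Lambda.$$

As $|\eta g_j|\le1$, Lemma 5(b) and the last two displays yield

$$\sum_j\langle\tilde p_j,\hat f_j\rangle\le\sum_jf_j(\pi^\circ)+1+2\Lambda/\eta+11\eta Dn+2\Lambda.\tag{6}$$

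**Bounding the exploration.** By Cauchy–Schwarz, $|\gamma\langle\lambda,\hat f_j\rangle|\le\sqrt{\gamma v_j(\pi_j)}\le\sqrt D$. The conditional mean of $\gamma\langle\lambda,\hat f_j\rangle$ is at most $\gamma(1+1/n)$. The Azuma–Hoeffding inequality gives

$$\sum_j\gamma\langle\lambda,\hat f_j\rangle\le\gamma n+1+\sqrt{2Dn\Lambda}.\tag{7}$$

Finally, $Y_j=(1-\gamma)\langle\tilde p_j,\hat f_j\rangle+\gamma\langle\lambda,\hat f_j\rangle$, and the right side of (6) is nonnegative. So $\sum_jY_j$ is at most the sum of the right sides of (6) and (7). Substituting $\eta$ and $\gamma$, and using $4\Lambda\le\sqrt{Dn\Lambda}$, proves the lemma. ∎

*Proof of Theorem 3.* Put $X=(D\Lambda H)^{1/3}T^{2/3}$. We may assume $X<T$, since otherwise $\hat{\mathcal R}_T\le X$.

By Lemma 4, Markov's inequality and a union bound, with probability at least $1-2|\Pi|ST^3e^{-\Lambda}=1-\delta/4$,

$$\big\|(e_s-e_{s_1})\mathcal P_{t-H}^\pi\cdots\mathcal P_{t-1}^\pi\big\|_1\le T^{-2}\quad\text{for all }s,\ \pi\in\Pi,\ H<t\le T.\tag{8}$$

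Condition on a noise sequence satisfying (8). This fixes all the losses and leaves the law of the coins unchanged. For $t>H$, define

$$F_t(\pi)=\sum_{s,a}\big[e_{s_1}\mathcal P_{t-H}^\pi\cdots\mathcal P_{t-1}^\pi\big](s)\,\pi(a|s)\,\ell_t(s,a).$$

Then $F_t\in\mathcal F$ and $0\le F_t\le1$. By (8), any run that follows $\pi\in\Pi$ from time $t-H$ onward has expected loss at time $t$ within $T^{-2}$ of $F_t(\pi)$, whatever its state at time $t-H$. This applies both to the learner and to the comparators.

Let $f_j$ be the average of $F_t$ over the last $B$ steps of block $j$. Lemma 6 applies to these functions. Charge one for each step outside these averages, and use Lemma 5(a). With overall probability at least $1-\delta/4-3e^{-\Lambda}\ge1-\delta$,

$$\hat{\mathcal R}_T\le20B\sqrt{Dn\Lambda}+nH+H+B+2\le20\sqrt{D\Lambda TB}+\frac{TH}B+H+B+2.$$

Since $T>D\Lambda H$, we have $H\le B\le2(TH^2/(D\Lambda))^{1/3}$. Every term is therefore $\mathcal O(X)$. The theorem follows from $\Lambda\le H$ and $D\le(H+2)^{SA}$. ∎

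## C PROOF OF THEOREM 4

Put $X=\sqrt{N\Lambda SAT}=\gamma SAT=N\Lambda/\gamma$. We may assume $N\le T$ and $\gamma\le1/8$, since otherwise $T\le8X$.

Let $\mathcal G_j$ be generated by the entire noise sequence and the actions in blocks $1,\ldots,j$. For $j\le0$ it is generated by the noise alone. For $j\ge2$, the weights $p_{j-1},p_j$ and the first state of block $j-1$ are $\mathcal G_{j-2}$-measurable. Hence, for $t$ in any block $j$, the vector $q_t$ is exactly the law of $(s_t,a_t)$ given $\mathcal G_{j-2}$. We apply Lemma 5(c) separately to the odd and the even blocks.

Set $g_0=0$. Since $0\le\eta g_j\le1/2$,

$$(1-\eta g_{j-1})\,p_j\le p_{j+1}\le2p_j.\tag{9}$$

Define

$$U_j=\sum_{t\in\text{block }j}\frac{|q_t-m_t|+\gamma}{q_t+\gamma}(s_t,a_t),\qquad U=\sum_jU_j.$$

The definition of $g_j$ gives

$$\sum_{t\in\text{block }j}\ell_t(s_t,a_t)\le\langle p_j,g_j\rangle+U_j,\qquad\langle p_j,g_j\rangle\le N+U_j.\tag{10}$$

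By Cauchy–Schwarz and $m_t\le q_t+|q_t-m_t|$,

$$\eta\langle p_j,g_j^2\rangle\le\eta N\sum_{t\in\text{block }j}\frac{m_t}{(q_t+\gamma)^2}(s_t,a_t)\le\frac{\eta N}\gamma U_j=\frac{U_j}2.\tag{11}$$

**Bounding $U$.** Let $\bar m_t$ and $\bar\mu_t^\pi$ denote state marginals. For $t$ in block $j$, the definition of $\sigma_t$ gives

$$\bar m_t\mathcal P_t^{\sigma_t}=\sum_\pi p_j(\pi)\bar\mu_{t+1}^\pi.\tag{12}$$

For $j\ge2$, with $u$ the first step of block $j-1$, put

$$\varepsilon_j=\big\|(e_{s_u}-\bar m_u)\mathcal P_u^{\sigma_u}\cdots\mathcal P_{u+N-1}^{\sigma_{u+N-1}}\big\|_1,\qquad d_j=\varepsilon_j+\|p_j-p_{j-1}\|_1,$$

and put $d_1=0$. By (12), the state marginals of $q_t$ and $m_t$ are within $d_j$ at the start of block $j$. They then evolve under the same stochastic matrices, so $\|q_t-m_t\|_1\le d_j$ throughout the block.

Each $W_t$ is independent of the coins and the earlier noise, which together determine $\sigma_t$ and the preceding partial product. Applying Lemma 4 one step at a time gives $\mathbb E\varepsilon_j\le2e^{-\kappa N}\le\delta/(4T^2)$. Thus $\sum_j\varepsilon_j\le1/T$ with probability at least $1-\delta/4$.

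We have $p_2=p_1$, and for $j\ge2$, (9) and (10) give

$$\|p_{j+1}-p_j\|_1\le2\eta\langle p_j,g_{j-1}\rangle\le4\eta(N+U_{j-1}).$$

Hence $\sum_jd_j\le1/T+4\eta(T+U)$.

Also $0\le U_j\le2N/\gamma$ and $\mathbb E[U_j\mid\mathcal G_{j-2}]\le N(d_j+\gamma SA)$. By Lemma 5(c), outside a further event of probability $2e^{-\Lambda}$,

$$U\le2N\sum_jd_j+2\gamma SAT+\frac{4N\Lambda}\gamma\le2+4\gamma(T+U)+6X.$$

Since $4\gamma\le1/2$ and $\gamma T\le X$, this gives $U\le24X$.

**Bounding the comparator.** Let $\pi^\circ\in\Pi$ minimize $\sum_t\langle\mu_t^\pi,\ell_t\rangle$. It is a function of the noise, so it is $\mathcal G_0$-measurable. We use the argument of [12]. Let $\chi_t$ be the summand of $g_j(\pi^\circ)$ at time $t$, and let $y_t=\gamma(\mu_t^{\pi^\circ}\ell_t/q_t)(s_t,a_t)$. Then

$$\gamma\chi_t\le\frac{y_t}{1+y_t}\le\ln(1+y_t),\qquad\text{so}\qquad\mathbb E[e^{\gamma\chi_t}\mid\mathcal G_{j-2}]\le e^{\gamma\langle\mu_t^{\pi^\circ},\ell_t\rangle}.$$

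Hölder's inequality over the $N$ steps of the block gives

$$\mathbb E\big[e^{\gamma g_j(\pi^\circ)/N}\mid\mathcal G_{j-2}\big]\le\exp\Big(\frac\gamma N\sum_{t\in\text{block }j}\langle\mu_t^{\pi^\circ},\ell_t\rangle\Big).$$

By Lemma 5(c), with probability at least $1-2e^{-\Lambda}$,

$$\sum_jg_j(\pi^\circ)\le\sum_{t=1}^T\langle\mu_t^{\pi^\circ},\ell_t\rangle+2X.\tag{13}$$

**Bounding the delayed update.** By (9), (11) and $2g_{j-1}g_j\le g_{j-1}^2+g_j^2$,

$$\sum_j\langle p_j-p_{j+1},g_j\rangle\le\eta\sum_j\langle p_j,g_{j-1}g_j\rangle\le\frac{3U}4.\tag{14}$$

Since $p_{j+1}\propto\exp(-\eta\sum_{i<j}g_i)$, Lemma 5(b), (9) and (11) give

$$\sum_j\langle p_{j+1},g_j\rangle\le\sum_jg_j(\pi^\circ)+2X+U.\tag{15}$$

Combine (10) with (13)–(15), charge $N$ for the final incomplete block, and apply Lemma 5(a). This yields

$$\hat{\mathcal R}_T\le\frac{11}4U+4X+N+1\le72X.$$

The total failure probability is at most $\delta/4+4e^{-\Lambda}\le\delta$. ∎
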